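# Uniformly Accurate Message Passing in Log-supermodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of parallel message passing are needed before *every* L-Field marginal of a log-supermodular model is accurate. Existing guarantees for general factors are polynomial in the number of variables $n$. We show that this is unavoidable for the scheme of Djolonga and Krause. On a tree with bounded degree and bounded interactions, it can start with all marginals nearly correct and, $n^{\Omega(1)}$ rounds later, report a value below $0.01$ for a marginal that exceeds $0.99$. The problem itself is much easier. If interactions can change each variable's log-odds by less than $W$, the solution at any variable is determined to within $\epsilon$ by a neighborhood of radius $O((W/\epsilon)\log n)$, and this is tight. Adding a small leak and momentum to the messages attains this bound up to a factor $\sqrt{\log n}$, for factors of any order and graphs of any degree. On image grids the number of rounds is independent of the image size.

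## 1. Introduction

Message passing is attractive because the cost of a round grows only linearly with the number of factors. Whether it scales therefore depends on the number of rounds, and that depends on how error is measured. A small average error may hide variables whose marginals are entirely wrong. If decisions are made one variable at a time, we need a guarantee for each of them.

We study this question for log-supermodular distributions $P(A)\propto\exp(-F(A))$, where $F$ is a sum of submodular factors on $n$ variables. The L-Field method (Djolonga & Krause, 2014) approximates $P$ by a product distribution. Djolonga & Krause (2015) identified its parameters with the minimum norm point of the base polytope of $F$, and gave a parallel message passing scheme for computing them. Their analysis calls for about $n^2$ rounds, which is over $10^{10}$ for the images they segment. *If the interactions are bounded, must the number of rounds really grow like a power of $n$ before every marginal is accurate?*

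**Related work.** The scheme descends from the projection methods of Jegelka et al. (2013), analyzed by Nishihara et al. (2014). Ene & Nguyen (2015) and Ene et al. (2017) obtained accelerated rates. For a factor graph with $E$ edges, Li & Milenkovic (2018) proved bounds of $\tilde O(nE)$ rounds for alternating projections and $\tilde O(\sqrt{nE})$ for a fully parallel accelerated method. At moderate accuracy, the usual analysis of accelerated gradient descent gives a dependence of $\sqrt n/\epsilon$; see Harb et al. (2022) for densest subgraph problems. All of these arguments control a Euclidean norm. Axiotis et al. (2021) give a fast algorithm for small factors, based on global maximum flow computations.

The closest coordinatewise results concern load balancing on graphs, which is a special minimum norm problem. Hajek (1996) studied when distant boundary conditions affect balanced loads. Building on Sawlani & Wang (2020) and Chekuri et al. (2024), Christiansen et al. (2025) showed that an approximately balanced orientation approximates the optimal load, or *local density*, of every vertex. They derived distributed algorithms based on blocking flows. They also proved that radius $O(\epsilon^{-2}\log^2 n)$ determines the local density within a factor $1+\epsilon$, and asked whether this can be improved. Our Lemma 1 is an additive analogue of their approximation theorem for arbitrary submodular factors. Our Theorem 1 uses ball growing, as do they and Su & Vu (2020). Our algorithm uses the smoothing technique of Nesterov (2005).

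**Our contributions.** First, we determine up to constants how far information must travel to fix an L-Field marginal. The same argument answers the question of Christiansen et al. Secondly, we prove that the existing parallel scheme can need exponentially more rounds than this, because it can amplify a polynomially small error into a constant one. Thirdly, we show that a small change to the messages gives a nearly optimal number of rounds. At fixed interaction strength and accuracy, it reduces the dependence on $n$ from polynomial to $\log^{3/2}n$.

## 2. Background: Decomposable models and message passing

A *model* on a ground set $V$ of size $n$ is a decomposition
$$F(A)=\sum_i F_i(A\cap V_i),$$
where each factor $F_i:2^{V_i}\to\mathbb R$ is submodular and $F_i(\emptyset)=0$. Unary potentials are factors with one variable. We write $\delta(v)$ for the set of factors containing $v$. Two variables are adjacent if they share a factor, and $U_r(v)$ is the set of variables within distance $r$ of $v$.

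**L-Field.** Write $y(A)=\sum_{v\in A}y_v$. The base polytope $B(F_i)$ consists of the vectors $y$ with $y(A)\le F_i(A)$ for all $A\subseteq V_i$, with equality for $A=V_i$. A set for which equality holds is *tight*. We have $B(F)=\sum_iB(F_i)$.

Let $s^*$ be the point of $B(F)$ of least Euclidean norm. By Theorem 2 of Djolonga & Krause (2015), the L-Field marginal of $v$ is $1/(1+e^{s^*_v})$. An error of $\epsilon$ in $s^*_v$ thus changes the marginal by at most $\epsilon/4$. Throughout, accuracy is measured against these variational marginals.

**Interaction strength.** Coordinate $v$ of $B(F_i)$ ranges over an interval of length
$$w_{i,v}=F_i(\{v\})-\big(F_i(V_i)-F_i(V_i\setminus\{v\})\big).$$
The *strength* of the model is $\max_v\sum_{i\in\delta(v)}w_{i,v}$. It is the largest change that the other variables can cause in the conditional log-odds of one variable. We always let $W$ denote a number greater than the strength.

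Unary potentials contribute nothing to the strength. A cut edge of weight $\beta$ contributes $2\beta$ at each endpoint. A superpixel potential $\gamma z(1-z)$, with $z=|A\cap V_i|/|V_i|$, contributes at most $2\gamma/|V_i|$ at each pixel.

**The parallel scheme.** In the scheme of Djolonga & Krause (2015), factor $i$ stores $y_i^t\in B(F_i)$, and the current estimate is $s^t=\sum_i y_i^t$. In one round, all factors simultaneously compute
$$y_i^{t+1}=\operatorname*{argmin}_{y\in B(F_i)}\ \sum_{v\in V_i}|\delta(v)|\Big(y_v-y^t_{i,v}+\frac{s_v^t}{|\delta(v)|}\Big)^2.\tag{1}$$

More generally, an *$r$-round algorithm* is one whose output at $v$ depends only on the factors meeting $U_r(v)$, on global parameters such as $n,W,\epsilon$, and on random bits.

## 3. L-Field marginals are local

Our first result bounds the effect of an arbitrary change to the distant part of a model.

**Theorem 1.** *Let $r\ge1$. Suppose that two models of strength less than $W$ have the same factors meeting $U_{r-1}(v)$. Their minimum norm points $s,s'$ satisfy*
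$$|s_v-s'_v|\le W\big(|U_r(v)|^{1/r}-1\big).$$
*If all factors of both models are nondecreasing, then also $s_v\le |U_r(v)|^{1/r}s'_v$.*

On a grid, the influence of the boundary is therefore $O(W\log r/r)$ at every temperature. True marginals have no such property, as the low-temperature Ising model shows.

Let each variable collect the factors meeting $U_{r-1}(v)$ and solve the resulting model. This gives the following.

**Corollary 1.** *For $0<\epsilon\le W$, there is an $O((W/\epsilon)\log n)$-round algorithm, with unrestricted messages and local computation, that finds every $s_v^*$ within $\epsilon$.*

The local densities of a graph form the minimum norm point for the nondecreasing edge factors $F_e(A)=\mathbf 1[A\cap e\neq\emptyset]$ (Danisch et al., 2017). By the second part of Theorem 1, radius $\lceil\log n/\log(1+\epsilon)\rceil$ determines them within a factor $1+\epsilon$. This improves the radius of Christiansen et al. quadratically.

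Corollary 1 is optimal, even for pairwise models on trees.

**Theorem 2.** *Let $0<\epsilon\le W/32$ and $n\ge(W/\epsilon)^2$. Suppose that an $r$-round algorithm estimates each $s_v^*$ within $\epsilon$, with probability greater than $1/2$, on all models with $n$ variables and strength less than $W$. Then $r=\Omega((W/\epsilon)\log n)$.*

All proofs are in the appendix.

## 4. The parallel scheme can leave the solution

Scheme (1) never increases $\|s^t\|_2$. On pairwise models it replaces each $s_v^t$ by an average of nearby values. One might therefore expect it to settle once the information in Corollary 1 has arrived, or at least to remain accurate once it is accurate. Both expectations are false.

**Theorem 3.** *There are absolute constants $\Delta$ and $W$ such that, for every sufficiently large $T$, there is a pairwise model on a tree with $n\le T^{88}$ variables and the following properties. Its strength is less than $W$, and every variable is in exactly $\Delta$ factors. If (1) is started with each factor at its own minimum norm point, then*

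1. *$\|s^0-s^*\|_\infty=O(T^{-1/2}\log T)$;*
2. *at the root, the L-Field marginal exceeds $0.99$, while its estimate after round $T$ is below $0.01$.*

These factor graphs are regular, so the polynomial upper bound of Djolonga & Krause applies to them. On this class, the worst-case number of rounds after which all marginals stay within $0.1$ of their limits is therefore $n^{\Theta(1)}$. Our trees have depth $O(\log T)$, so the delay is not caused by distance.

**The mechanism.** View $s_v^t$ as a water level and each edge as a pipe. A directed cut factor is a pipe that permits forward flow and can later return exactly as much as it has carried.

Suppose we can make vertices rise or fall by $1$ at chosen times. Join three kinds of vertices by such pipes, $d\to u\to v$, at resting levels $0,0,\frac12$. Nothing flows. Now lower $v$ and raise $d$, so that water passes through both pipes. Then lift $v$ to $\frac32$. The pipes run backwards, and $u$ moves to a weighted average of $1$ and $\frac32$. With suitable multiplicities this is $1.45$.

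Movements of size $1$ have thus produced one of size $1.45$. Repeating the construction $O(\log T)$ times amplifies a disturbance of order $1/T$ to a constant. Appendix B makes this precise.

## 5. Message passing with a leak

The construction exploits the fact that a factor remembers past flow indefinitely. We remove this memory by letting each factor leak towards its starting point.

Fix any bases $c_i\in B(F_i)$. Choose positive weights $\omega_{i,v}\ge w_{i,v}$ with $\sum_{i\in\delta(v)}\omega_{i,v}\le W$, which each variable can do locally. Put
$$\|y\|_\omega^2=\sum_{i}\sum_{v\in V_i}\frac{y_{i,v}^2}{\omega_{i,v}}.$$
For a leak $\eta>0$, consider
$$\underset{y_i\in B(F_i)}{\text{minimize}}\quad \Phi(y)=\frac12\Big\|\sum_iy_i\Big\|_2^2+\frac\eta2\|y-c\|_\omega^2.\tag{2}$$

Comparing objective values bounds the resulting bias by $\sqrt{\eta Wn}$, which would force $\eta$ to be of order $1/n$. The next lemma shows that in each coordinate we can replace $n$ by $\log n$.

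**Lemma 1.** *Let $s=\sum_iy_i$, where each $y_i$ minimizes a linear function $\langle z_i,\cdot\rangle$ over $B(F_i)$. Suppose that $|z_{i,v}-s_v|\le\eta$ for all $i$ and $v\in V_i$. Then, for every $\lambda>0$,*
$$\|s-s^*\|_\infty\le W(e^{\lambda\eta}-1)+\frac{\log n}{\lambda}.$$

**The messages.** Let $\kappa=(W+\eta)/\eta$ and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Start from $y^0=c$, and repeat the following for $t=0,1,\dots$

1. Each factor sends its variables the coordinates of $\tilde y_i=y_i^t+\gamma(y_i^t-y_i^{t-1})$. For $t\le1$ it uses $\tilde y_i=y_i^t$.
2. Each variable returns the sum $\tilde s_v$ of the numbers it received.
3. Each factor computes
$$y_i^{t+1}=\operatorname*{argmin}_{y\in B(F_i)}\sum_{v\in V_i}\frac1{\omega_{i,v}}\Big(y_v-\tilde y_{i,v}+\frac{\omega_{i,v}\tilde s_v+\eta(\tilde y_{i,v}-c_{i,v})}{W+\eta}\Big)^2.\tag{3}$$

The estimate is again $s^t=\sum_iy_i^t$. As in (1), a round uses one number per edge in each direction and one weighted projection per factor. Setting $\eta=\gamma=0$ and $\omega_{i,v}=W/|\delta(v)|$ in (3) gives exactly (1).

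**Theorem 4.** *Let $0<\epsilon\le W$ and $M\ge2$, and set*
$$\eta=\frac{\epsilon^2}{32W\log M},\qquad T=1+\Big\lceil\frac{8W}{\epsilon}\sqrt{\log M}\,\log\frac{16MW^2}{\epsilon^2}\Big\rceil.$$
*Then scheme (3) satisfies $|s_v^T-s_v^*|\le2\epsilon$ at every variable with $|U_{T+1}(v)|\le M$. In particular, for $M=n$ this holds at every variable.*

The bound does not depend on the sizes of the factors, the degrees, or the unary potentials. In the range of Theorem 2 it is $O((W/\epsilon)\log^{3/2}n)$, within a factor $O(\sqrt{\log n})$ of what any algorithm needs. The leak alone already removes the polynomial dependence on $n$: with $\gamma=0$, $O((W/\epsilon)^2\log n\log(nW/\epsilon))$ rounds suffice.

If balls grow polynomially, we can take $M$ to be a sufficiently large fixed power of $2W/\epsilon$.

**Corollary 2.** *Suppose that $|U_r(v)|\le Cr^d$ for all $v$ and $r\ge1$. Then scheme (3) reaches $\|s^T-s^*\|_\infty\le\epsilon$ in*
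$$O_{C,d}\Big(\frac W\epsilon\log^{3/2}\frac{2W}\epsilon\Big)$$
*rounds, whatever the number of variables.*

This covers pixel grids with pairwise potentials and superpixels of bounded diameter. Since $s^T\in B(F)$, the output still gives a valid L-Field upper bound on the partition function. Since the signs of $s^*$ determine a MAP configuration (Fujishige, 2005), it also gives the MAP label of every variable with $|s_v^T|>\epsilon$.

## 6. Conclusion

With bounded interactions and fixed accuracy, every L-Field marginal is determined within logarithmic distance. The existing parallel scheme can nevertheless need polynomially many rounds to settle, whereas a leak and momentum give a nearly optimal polylogarithmic bound.

We have not closed the factor $\sqrt{\log n}$ for algorithms that send single numbers. The constants in Theorem 3 are very large, so it rules out a general guarantee but does not predict failure on natural images. It also concerns the iterates themselves, and leaves open how their time averages behave.

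## A. Theory

### A.1. Comparing two bases

We use a standard consequence of the greedy algorithm (Fujishige, 2005): a base minimizes $\langle z,\cdot\rangle$ if and only if all lower level sets of $z$ are tight for it.

The minimum norm point $s^*$ minimizes $\langle s^*,\cdot\rangle$ over $B(F)$. Hence, in any decomposition $s^*=\sum_iy_i^*$ into bases, $y_i^*$ minimizes $\langle s^*,\cdot\rangle$ over $B(F_i)$.

**Lemma 2.** *Let $G$ be submodular, and let $y,y'$ minimize $\langle z,\cdot\rangle$ and $\langle z',\cdot\rangle$ over $B(G)$, respectively. For any reals $a,b$, the set $D=\{u:z_u\ge a,\ z'_u\le b\}$ satisfies $y(D)\le y'(D)$.*

*Proof.* The set $A=\{z<a\}$ is tight for $y$, the set $L=\{z'\le b\}$ is tight for $y'$, and $D=L\setminus A$. Therefore
$$y(D)\le G(A\cup L)-G(A)\le G(L)-G(A\cap L)\le y'(D).\qquad\square$$

### A.2. Locality

*Proof of Theorem 1.* By symmetry, suppose that $\Gamma=s_v-s'_v>0$. Decompose $s=\sum_i y_i$ and $s'=\sum_i y'_i$ into bases. For $0\le k\le r$, put
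$$D_k=\{u\in U_k(v):s_u\ge s_v,\ s'_u\le s'_v\}.$$

Fix $1\le k\le r$. A factor meeting $U_{k-1}(v)$ belongs to both models and is contained in $U_k(v)$. By Lemma 2 it satisfies $(y_i-y'_i)(D_k\cap V_i)\le0$.

Sum over these factors. A variable $u\in D_{k-1}$ has all of its factors in the sum, so it contributes $s_u-s'_u\ge\Gamma$. A variable in $D_k\setminus D_{k-1}$ contributes at least $-W$. Thus
$$\Gamma|D_{k-1}|\le W(|D_k|-|D_{k-1}|).$$
Since $D_0=\{v\}$, we obtain $(1+\Gamma/W)^r\le|U_r(v)|$, which is the first claim.

If the factors are nondecreasing, their bases are nonnegative. A variable $u\in D_k\setminus D_{k-1}$ then contributes at least $-s'_u\ge-s'_v$. The displayed inequality holds with $s'_v$ in place of $W$. This forces $s'_v>0$ and gives $(s_v/s'_v)^r\le|U_r(v)|$. $\square$

*Proof of Theorem 2.* Put $\ell=\lfloor W/(32\epsilon)\rfloor$ and $k=\lfloor\log_2(n/\ell+1)\rfloor$. Take a complete binary tree with $k$ levels and replace each node by a vertical path of $\ell$ variables. Add isolated variables to reach size $n$. Give each edge a cut factor of weight $W/8$, so the strength is at most $3W/4$. Give the bottom variable of each leaf path the unary potential $4\ell\epsilon$.

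A base is obtained by moving these unary amounts along edges, at most $W/8$ across each. Let every path receive $4\ell\epsilon$ at its bottom, leave $2\epsilon$ at each of its variables, and pass $2\ell\epsilon$ upwards. The root keeps the surplus. This is feasible and gives a base $s$ with all coordinates on the tree at least $2\epsilon$.

The tree is a separate component of the model. The set $L$ where $s^*$ is smallest on it is tight, so $s^*(L)=F(L)\ge s(L)\ge2\epsilon|L|$. In particular, $s^*\ge2\epsilon$ at the root.

Negating the unary potentials negates $s^*$. For $r<k\ell-1$, the output at the root has the same distribution in both models, and no output is correct for both. Hence $r\ge k\ell-1=\Omega((W/\epsilon)\log n)$. $\square$

### A.3. The bias of the leak

*Proof of Lemma 1.* Fix $v$ and let $L=\{u:s^*_u\le s^*_v\}$. For each factor and each real $a$, Lemma 2 gives
$$\sum_{u\in L\cap V_i:\ z_{i,u}\ge a}(y_{i,u}-y^*_{i,u})\le0.$$
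Integrating against $\lambda e^{\lambda a}\,da$ yields
$$\sum_{u\in L\cap V_i}e^{\lambda z_{i,u}}(y_{i,u}-y^*_{i,u})\le0.$$

We have $|e^{\lambda z_{i,u}}-e^{\lambda s_u}|\le(e^{\lambda\eta}-1)e^{\lambda s_u}$ and $|y_{i,u}-y^*_{i,u}|\le w_{i,u}$. Summing over the factors therefore gives
$$\sum_{u\in L}e^{\lambda s_u}(s_u-s^*_u)\le W(e^{\lambda\eta}-1)\sum_{u\in L}e^{\lambda s_u}.$$

Let $\pi$ be the distribution on $L$ with $\pi_u\propto e^{\lambda s_u}$. The last inequality implies $\mathbb E_\pi s_u\le s^*_v+W(e^{\lambda\eta}-1)$. Also, with $\mathbb H$ denoting entropy,
$$\lambda s_v\le\log\sum_{u\in L}e^{\lambda s_u}=\lambda\,\mathbb E_\pi s_u+\mathbb H[\pi]\le\lambda\,\mathbb E_\pi s_u+\log n.$$
This bounds $s_v-s_v^*$.

For the other direction, apply the result to $-y_i$ and $-z_i$ with the factors $A\mapsto F_i(V_i\setminus A)-F_i(V_i)$, whose base polytopes are $-B(F_i)$. $\square$

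### A.4. The number of rounds

We use two standard bounds (Beck, 2017, Theorems 10.21 and 10.42). Let $\Phi$ be $L$-smooth and $\eta$-strongly convex on a Euclidean space, with minimizer $\hat y$ over a closed convex set. One projected gradient step of size $1/L$ gives
$$\Phi(y^1)-\Phi(\hat y)\le\tfrac L2\|y^0-\hat y\|^2.$$
Put $\kappa=L/\eta$. Accelerated projected gradient descent, started at $y^1$ with momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, gives
$$\Phi(y^T)-\Phi(\hat y)\le(1-\kappa^{-1/2})^{T-1}\Big(\Phi(y^1)-\Phi(\hat y)+\tfrac\eta2\|y^1-\hat y\|^2\Big).$$

*Proof of Theorem 4.* First suppose that $n\le M$. Let $\hat y$ solve (2), and put $\hat s=\sum_i\hat y_i$. By first-order optimality, $\hat y_i$ minimizes $\langle z_i,\cdot\rangle$ over $B(F_i)$, where
$$z_{i,v}=\hat s_v+\eta\,\frac{\hat y_{i,v}-c_{i,v}}{\omega_{i,v}}.$$
Thus $|z_{i,v}-\hat s_v|\le\eta$. Apply Lemma 1 with $\lambda=4\log M/\epsilon$. Since $\lambda\eta=\epsilon/(8W)\le1/8$, each of its two terms is at most $\epsilon/4$. Hence $\|\hat s-s^*\|_\infty\le\epsilon/2$.

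By Cauchy–Schwarz, $\|\sum_iy_i\|_2^2\le W\|y\|_\omega^2$ for every $y$. So, in the norm $\|\cdot\|_\omega$, the function $\Phi$ is $\eta$-strongly convex and $(W+\eta)$-smooth. Scheme (3) is exactly the method described above in this norm. The feasible set has squared diameter at most $MW$, and $\eta\le W$.

Expanding the quadratic $\Phi$ at $\hat y$ gives $\frac12\|s^T-\hat s\|_2^2\le\Phi(y^T)-\Phi(\hat y)$. As $\sqrt\kappa\le8W\sqrt{\log M}/\epsilon$, we conclude that
$$\|s^T-\hat s\|_2^2\le4MW^2e^{-(T-1)/\sqrt\kappa}\le\epsilon^2/4.$$
Therefore $\|s^T-s^*\|_\infty\le\epsilon$ when $n\le M$.

For the general case, keep only the factors meeting $U_T(v)$, with their weights and starting points. By induction on the rounds, this does not change $s_v^T$. The smaller model has at most $|U_{T+1}(v)|\le M$ variables, so $s_v^T$ is within $\epsilon$ of its minimum norm point at $v$. By Theorem 1, that value differs from $s_v^*$ by at most $W(M^{1/(T+1)}-1)\le\epsilon$. $\square$

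When $\gamma=0$, the gradient step contracts $\|\cdot\|_\omega$ by $1-1/\kappa$ and the projection is nonexpansive. Hence $\|s^t-\hat s\|_2\le W\sqrt n\,(1-1/\kappa)^t$. This proves the bound stated for the leak alone.

## B. Proofs for Section 4

We fix a horizon $T$ and the constants
$$N=10^6,\quad \Delta=11N,\quad h=\frac1{22N},\quad \rho=10^{-3},\quad \ell=300,\quad \tau_0=2\cdot10^5,$$
$$g=1.45,\qquad\alpha=\frac{21}{22},\qquad\beta=\frac{12}{22}.$$
We have not optimized them. Step $t$ takes the state at time $t$ to the state at time $t+1$, and all times are at most $T$.

### B.1. The scheme as a flow

Take a tree with maximum degree less than $\Delta$. Give each edge an orientation $x\to x'$ and an interval $[a,b]$ containing $0$. The submodular factor
$$F_e(\{x\})=-a,\qquad F_e(\{x'\})=b,\qquad F_e(\{x,x'\})=0$$
has bases $(-f,f)$ with $f\in[a,b]$. Its minimum norm point is $f=0$. Split the unary potential of each vertex among enough unary factors that the vertex lies in exactly $\Delta$ factors.

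Write $x^t$ for $s_x^t$, and call it the *value* of $x$. It is the unary potential $x^0$ plus the net flow into $x$. Scheme (1) becomes
$$f^0=0,\qquad f^{t+1}=\operatorname{clip}_{[a,b]}\big(f^t+h(x^t-x'^{\,t})\big).\tag{4}$$
We call $x^t-x'^{\,t}$ the *drop* along the edge.

We first work with three idealized kinds of edges:

- A *free edge* has interval $\mathbb R$.
- A *diode* has interval $[0,\infty)$.
- A *switch* with time $\theta$ acts as a diode at steps $t<\theta$, and keeps $f$ unchanged at steps $t\ge\theta$.

Section B.4 replaces all three by bounded intervals. We also allow a *drive*: an amount $\xi^t$ added to the root's value at step $t$. It represents the edge to a future parent.

In each step, a vertex $x$ receives from a neighbor $x'$ an amount between $0$ and $h(x'^{\,t}-x^t)$. So an undriven vertex moves to a convex combination of its own value and those of its neighbors.

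The dynamics commute with positive scaling and with adding a constant to all values. They also commute with *mirroring*, which negates values and drives and reverses all edges.

**Lemma 3 (tracking).** *Suppose that at step $t$ a vertex $x$ has $N$ children of value $A$ on diodes pointing to $x$, and $9N$ children of value $C\le A$ on diodes pointing away from $x$. Suppose that its remaining inflow $\xi$ satisfies $|\xi|\le5h$. Define its target as $m^t=0.1A+0.9C$. Then*
$$x^{t+1}=(1-\lambda)x^t+\lambda m^t+\xi\qquad\text{for some }\lambda\in[1/22,10/22].$$
*Consequently:*

*(a) If $m^t\ge\rho$ and $x^t\ge0$, then $x^{t+1}\ge0$. If $m^t\le-\rho$ and $x^t\le0$, then $x^{t+1}\le0$.*

*(b) If the hypotheses hold for $j$ consecutive steps from $t$, with targets in an interval $J$, then*
$$\operatorname{dist}(x^{t+j},J)\le\alpha^j\operatorname{dist}(x^t,J)+5/N.$$

*Proof.* Omit time superscripts. If $x\ge m$, the outgoing diodes are not clipped, and each incoming diode supplies between $h(A-x)$ and $h(A-m)$. The total inflow from the children is between $10hN(m-x)$ and $9hN(m-x)$.

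If $x\le m$, the incoming diodes are not clipped, and each outgoing diode supplies between $h(C-m)$ and $h(C-x)$. The total is between $hN(m-x)$ and $10hN(m-x)$.

Since $hN=1/22$, this proves the formula. Part (a) follows from $\rho/22>5h$. Part (b) follows from convexity of the distance to $J$ and the identity $5h=(1-\alpha)5/N$. $\square$

The bound in (b) is at most $0.01\rho$ if the initial distance is zero, or if it is at most $3$ and $j\ge\ell$.

**Lemma 4 (reservoirs).** *For $T\ge2$, there is a tree with at most $2NT$ vertices, free edges and zero initial values, in which all values stay in $[-\rho,\rho]$ under every drive with $|\xi^t|\le3h$.*

*Proof.* Take the complete $N$-ary tree of depth $D$, where $T\le N^D<NT$. The update is linear with nonnegative coefficients. To vertices at depth $j$ assign the upper barrier
$$\bar x_j^t=\frac{3N^{-j}}{N-1}+3hN^{-D}t.$$
We have $\bar x_{j-1}^t-\bar x_j^t=3N^{-j}$. With drive $3h$, inflow and outflow therefore cancel at every non-leaf vertex, and each leaf gains $3hN^{-D}$. So $\bar x$ solves the recursion with that drive.

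By induction and symmetry, $|x^t|\le\bar x_j^t\le3/(N-1)+3h<\rho$ at every vertex $x$ of depth $j$. $\square$

Adding a constant gives a reservoir at any level.

### B.2. Triggers

Define
$$\psi_j=1-\frac{1.8\alpha^j-0.18\beta^j}{g}.$$
Since $g(\psi_{j+1}-\psi_j)=\frac{1.8}{22}(\alpha^j-\beta^j)$, this sequence is nondecreasing, with limit $1$. Direct evaluation gives
$$\psi_0>-0.12,\quad 0.2<\psi_{10}<0.25,\quad \psi_{25}<0.613,\quad\psi_{26}>0.629,\quad\psi_\ell>1-0.01\rho.\tag{5}$$

**Definition 1.** A drive is *admissible for time $\theta$* if $|\xi^t|\le3h$ for all $t$, and $\xi^t=0$ for $t<\theta-2\ell$. A tree with root $u$ is a *trigger firing at $\theta$* if the following hold under every such drive.

- **(T1)** $-1/4\le u^t\le0$ for $t\le\theta$.
- **(T2)** $|u^{\theta+j}-\psi_j|\le\rho$ for $0\le j\le T-\theta$.
- **(T3)** Every switch $e$, with time $\theta_e$, has $f_e^t\le f_e^{\theta_e}$ for $t\le\theta_e$, and nonnegative drop for $t\ge\theta_e$.

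**Lemma 5.** *Let $k\ge0$ and $\tau\ge\tau_0$ be integers with $2g^k\tau\le T$. There is a trigger firing at $\theta=T-\tau$, said to be of order $k$, with these properties.*

1. *It has at most $(100N^2)^{k+1}\cdot2NT$ vertices, each with at most $10N$ children.*
2. *Under every admissible drive, all flows satisfy $|f^t|\le3hg^{-k}T$.*
3. *Each edge either has initial drop at most $2g^{-k}$ in absolute value, or is a diode or switch with nonpositive initial drop.*

### B.3. Proof of Lemma 5

We use induction on $k$. It is convenient to build the trigger scaled up by $g$, and divide by $g$ at the end. In these units the drive is at most $3gh\le5h$. We must show that $-g/4\le u^t\le0$ up to time $\theta$, and that $|u^{\theta+j}-g\psi_j|\le g\rho$ afterwards.

**Construction.** The root $u$ has $N$ children of type $d$ and $9N$ children of type $v$. Each $v$ has $N$ children of type $p$ and $9N$ children of type $q$. The edges
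$$d\to u,\qquad u\to v,\qquad p\to v$$
are diodes, and the edges $v\to q$ are switches with time $\theta$. We call all of these the *new edges*. The vertices $p,q,d$ are roots of subtrees, chosen as follows.

- If $k=0$, they are reservoirs at levels $1.5,\,-0.5,\,1$, respectively. We set $v^0=-0.3$ and $u^0=-0.17$.
- If $k\ge1$, put $\tau'=\lfloor g\tau\rfloor$ and $\theta'=T-\tau'$. The subtree at $p$ is a trigger of order $k-1$ firing at $\theta'$, shifted up by $1/2$. The subtree at $q$ is the same trigger, mirrored and then shifted up by $1/2$. The subtree at $d$ is a trigger of order $k-1$ firing at $\theta'+2\ell$. We set $v^0=1/2$ and $u^0=0$.

These smaller triggers exist because $\tau_0\le\tau'-2\ell\le\tau'\le g\tau$. By symmetry, all vertices of one type have the same value at all times.

**Use of the induction hypothesis.** We will show that $p,q,d,v,u$ always lie in $[-0.6,1.6]$. For $k\ge1$, we will also show that the new edges are idle at steps $t\le\theta'$. The subtrees then receive admissible drives.

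This is a simultaneous induction on time. The values in a subtree at time $t$ depend only on its drive at earlier steps, and an admissible initial segment can be extended by zeros. So the subtree's bounds on values are available at time $t$ before we bound its drive at step $t$.

**Step 1: Start-up.** Put $t_c=0$ if $k=0$, and $t_c=\theta'+4\ell$ otherwise. In both cases $\theta-t_c\ge0.44\tau$. In particular, the drive at $u$ vanishes before $t_c$.

Lemma 4, or (T2) together with (5), gives
$$|p^t-1.5|,\ |q^t+0.5|,\ |d^t-1|\le1.01\rho\qquad(t\ge t_c).\tag{6}$$
We claim that $-0.32\le u^t\le0$ for $t\le\theta$, which gives (T1), and that
$$|v^t+0.3|\le1.02\rho,\qquad|u^t+0.17|\le1.03\rho\qquad(t_c\le t\le\theta).\tag{7}$$

For $k=0$, apply Lemma 3(b) from time $0$, first to $v$ and then to $u$. Their targets are within $1.01\rho$ of $-0.3$ and within $1.02\rho$ of $-0.17$, respectively. The claim follows.

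Now let $k\ge1$. For $t\le\theta'$, (T1) gives $p^t\le1/2\le q^t$ and $d^t\le0$. So the new edges are idle at these steps. Moreover, $u$ stays at $0$, with its edges idle, for as long as $v\ge0$ and $d\le0$.

*The vertex $v$.* Up to time $\theta'+10$, both $p$ and $q$ are positive by (5). Hence $v\ge0$ up to that time. From then until $\theta$ we have $q\le p$, so Lemma 3 applies to $v$. Its target satisfies
$$|m^{\theta'+j}-(0.5-0.8\psi_j)|\le\rho.$$
By (5), the target is at least $\rho$ for $10\le j\le25$, and at most $-\rho$ for $j\ge26$. By Lemma 3(a), $v\ge0$ up to time $\theta'+26$, and once $v$ becomes negative it stays nonpositive up to time $\theta$.

The target is always at least $-0.3-\rho$, so Lemma 3(b) gives $v\ge-0.31$. Also $v\le1.6$, since it is updated by convex combinations. From time $\theta'+\ell$, the target is within $1.01\rho$ of $-0.3$. Hence the bound on $v$ in (7) holds from time $\theta'+2\ell$.

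*The vertex $u$.* It equals $0$ up to and including the first time at which $v<0$. From then until $\theta'+2\ell$, its neighbors lie in $[-0.31,0]$, and therefore so does $u$.

From $\theta'+2\ell$ until $\theta$ we have $v<-1/4\le d$. Lemma 3 applies to $u$, with target in $[-0.31,-0.16]$. Parts (a) and (b) give $-0.32\le u\le0$. From time $\theta'+3\ell$, the target is within $1.02\rho$ of $-0.17$. Part (b) then gives the bound on $u$ in (7).

**Step 2: Accumulating flow.** By (6) and (7), at every step $t_c\le t<\theta$ the drops are within $3\rho$ of the values in the table. They are positive, so no new edge is clipped. There are at least $0.44\tau$ such steps, which gives the last column.

| Edge | Drop | Lower bound on $f^\theta$ |
|---|---|---|
| $p\to v$ | $1.8$ | $0.79\,h\tau$ |
| $d\to u$ | $1.17$ | $0.51\,h\tau$ |
| $u\to v$ | $0.13$ | $0.055\,h\tau$ |
| $v\to q$ | $0.2$ | $0.08\,h\tau$ |

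**Step 3: Firing.** From step $\theta$ on, the switches $v\to q$ carry no further flow. As long as the new diodes are not clipped,
$$v^{t+1}=\alpha v^t+\tfrac1{22}p^t+\zeta^t,\qquad u^{t+1}=\beta u^t+\tfrac9{22}v^t+\tfrac1{22}d^t+\xi^t.$$
Here $\zeta^t=h(u^t-v^t)$, so $|\zeta^t|$ and $|\xi^t|$ are at most $5h=0.005\rho/22$.

With $p=1.5$, $d=1$, $\zeta=\xi=0$ and initial values $(-0.3,-0.17)$, the solution after $j$ steps is
$$\bar v_j=1.5-1.8\alpha^j,\qquad \bar u_j=1.45-1.8\alpha^j+0.18\beta^j=g\psi_j.$$
Subtracting the recursions and using (6) and (7), we obtain by induction
$$|v^{\theta+j}-\bar v_j|\le1.02\rho,\qquad|u^{\theta+j}-\bar u_j|\le1.03\rho.\tag{8}$$

Note that $\bar u_j-\bar v_j\ge-0.05$. So, while (8) holds, the drops along $p\to v$, $d\to u$ and $u\to v$ are at least $-0.003$, $-0.453$ and $-0.053$. In the remaining $\tau$ steps these edges can lose at most $0.003h\tau$, $0.453h\tau$ and $0.053h\tau$ of flow.

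Each amount is less than the corresponding entry in the table. Hence there is no first step at which a new diode is clipped, and (8) holds up to time $T$. This proves (T2), and completes the verification that all five values lie in $[-0.6,1.6]$.

**Step 4: The remaining properties.** Consider a new switch. Up to time $t_c$ its flow is at most $3h\cdot4\ell<0.08h\tau$, and from $t_c$ to $\theta$ the flow increases. After that its drop is at least $0.2-3\rho$, by (6) and (8). So it satisfies (T3). The older switches satisfy (T3) by induction.

There are $90N^2+N$ subtrees and $9N+1$ other vertices, which gives property 1.

Before rescaling, the flow on a new edge is at most $3hT$ if $k=0$, and at most $3h\tau'\le3hg^{1-k}T$ otherwise. Flows inside the subtrees are at most $3hg^{1-k}T$ in absolute value, by Lemma 4 or by induction. Dividing by $g$ gives property 2.

For $k=0$, all initial drops are at most $1.8$ in absolute value. For $k\ge1$, the new edges have nonpositive initial drop, and the bound for the older edges is divided by $g$. This gives property 3. $\square$

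### B.4. Proof of Theorem 3

Let $k$ be the largest integer with $2g^k\tau_0\le T$. For large $T$ we have $k\ge1$ and $g^{-k}T\le3\tau_0$. Take the trigger of Lemma 5 with $\tau=\tau_0$, and run it with zero drive. Its root satisfies
$$u^0=0,\qquad u^T\ge\psi_{\tau_0}-\rho>0.99.$$
Since $100N^2\le g^{87}$, its size is at most $200N^3T\,(T/(2\tau_0))^{87}\le T^{88}$.

**Replacing the idealized edges.** Put $C=9h\tau_0$. Give each free edge the interval $[-C,C]$, each diode $[0,C]$, and each switch $[0,f_e^{\theta_e}]$. By property 2 and (T3), the trajectory stays in these intervals. From its switching time on, each switch is at its upper limit and has nonnegative drop, so clipping holds it there.

The trajectory therefore satisfies (4) with these fixed intervals. It is a run of scheme (1) on a pairwise model of strength at most $2C\Delta=9\tau_0$.

**Locating the solution.** We apply Lemma 1 to the initial state, with $\eta=2g^{-k}=O(1/T)$.

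For a diode or switch with nonpositive initial drop, let $z_e$ be the restriction of $s^0$ to its endpoints. Then $f=0$ minimizes $\langle z_e,\cdot\rangle$. For any other edge, let both coordinates of $z_e$ equal the initial value of its tail. Every base then minimizes $\langle z_e,\cdot\rangle$, and $z_e$ is within $\eta$ of $s^0$ by property 3. For unary factors use $s^0$.

Taking $\lambda=\sqrt T$ gives
$$\|s^0-s^*\|_\infty=O(T^{-1/2}\log T).$$

Finally, multiply all factors by $10$ and subtract $5$ from every unary potential. This applies the map $x\mapsto10x-5$ to every coordinate of $s^t$ and $s^*$, and the strength remains bounded by an absolute constant. For large $T$, the root has $s_u^*\le-4.9$ and $s_u^T\ge4.9$. Since $1/(1+e^{4.9})<0.01$, the theorem follows. $\square$
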